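# Queueing Delay in Learning-NUM: Worst-Case Regret Is $\tilde\Theta(T^{1/6})$ with Known Network Statistics and Exact Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-NUM, introduced by Fu and Modiano, is the problem of choosing job sizes, routes and schedules in a stochastic queueing network when the concave utility functions are unknown and a job's utility is revealed only on delivery. They gave an $\tilde O(T^{3/4})$ bound on the regret against the best dynamic policy and asked whether queueing delay makes the problem fundamentally harder. We show that it does when the network statistics are known and the feedback is exact. We first construct a fixed five-node network and, for each horizon $T$, a family of utilities on which every policy has worst-case regret $\Omega((T/\log T)^{1/6})$. With immediate feedback, regret $O(\log T)$ is achievable on the same family. We then match the lower bound up to logarithms: in every known network whose links can transmit below their offered rates, a computationally unrestricted policy has regret $\tilde O(T^{1/6})$. More precisely, its regret is $\tilde O(1+\Gamma^{1/3})$, where $\Gamma$ is the gap between the static upper bound and the best dynamic policy. Our construction shows that the cube root cannot be improved.

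## 1 Introduction

Network Utility Maximization (NUM) allocates the resources of a network so as to maximize the total utility of its users [1, 2]. Fu and Modiano [3] proposed Learning-NUM (L-NUM), in which the utility functions must be learned. The operator picks a size for each job and observes the job's exact utility when the job is delivered. The feedback delay is therefore a queueing delay, which depends on the operator's own decisions. Their regret bound is $\tilde O(T^{3/4})$, where $\tilde O$ hides logarithmic factors in $T$. They compare it with the $\Omega(\sqrt T)$ bound for convex bandits and leave open whether the delay is a fundamental obstacle.

Later work obtained $\tilde O(\sqrt T)$ regret for bipartite networks with noisy utilities [4] and for multi-hop routing with noisy link costs [5]. Instance-dependent logarithmic regret is known for routing to parallel servers [6], and non-stationary networks are treated in [7].

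The lower bounds that we know of do not measure the cost of learning fixed utilities from exact, delayed values. Convex bandit bounds rely on noisy or changing functions [8]. The converses in [9, 10] concern known utilities and a static benchmark. General results on delayed feedback [11] do not model a learner that can pay to shorten its delays.

In this paper, we isolate that cost. We give the operator the distribution of the network states and measure regret, as [3] defines it, against the best dynamic policy. Let $\Gamma$ be the amount by which that policy falls short of the static upper bound of [3]. It is always $\tilde O(\sqrt T)$. We prove two results.

- **Delay has a polynomial price (Theorem 1).** In one fixed network, there are families of utilities with $\Gamma=O(1/\delta+\log T)$ on which every policy has worst-case regret $\Omega(\delta^{-1/3})-O(\log T)$. The parameter $1/\delta$ ranges from a constant to order $\sqrt{T/\log T}$. Immediate feedback reduces the regret on each family to $O(\log T)$.
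- **The price is at most a cube root (Theorem 2).** In every known network with downward-closed rate sets, one policy has regret $\tilde O(1+\Gamma^{1/3})$ for all nondecreasing concave Lipschitz utilities that vanish at zero. The policy solves dynamic programs, and we make no claim about its running time.

Together, these identify $1/6$ as the worst-case regret exponent. In particular, no $\Omega(\sqrt T)$ bound for exact feedback can come from the unknown utilities and the delay alone. Theorem 2 does not cover unknown network statistics, which [3] allows.

The analysis in [3] compares a policy with the static bound, so it cannot certify regret below $\Gamma$. Both of our proofs work with the dynamic optimum instead. The lower bound rests on a network whose dynamic optimum we determine to within $O(\log T)$. It also uses Assouad's hypercube argument [12] and a threshold rule in the spirit of bounded-regret online selection [13]. The upper bound uses the sandwich method for approximating concave functions [14, 15], with a tolerance that is proportional to the Lagrangian loss of a job size.

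Section 2 gives the model, and Section 3 relates the dynamic and static optima. Section 4 proves the lower bound, and Section 5 presents the matching policy. Section 6 concludes. All lemmas are proved in the appendix.

## 2 Model and Problem Formulation

### 2.1 Traffic Model and Network Dynamics

The network is a finite directed graph with $K$ job classes. Class $k$ has source $s_k$ and destination $d_k$. Every node keeps one first-in-first-out (FIFO) queue per class, and all queues start empty.

The states $\omega(1),\dots,\omega(T)$ are i.i.d. with law $p$ on a finite set. In state $\omega$, the feasible rate vectors $(\lambda_e^k)$, indexed by link and class, form a nonempty compact set $\Lambda(\omega)$ with entries in $[0,A]$. This set is *downward closed*: lowering entries to other nonnegative values preserves feasibility.

In slot $t$, the operator observes $\omega(t)$ and injects one job of size $r_k(t)\in[0,B]$ at each source $s_k$. It then makes finitely many transmissions, in any order. A transmission moves traffic from the head of a queue, across a link, to the tail of the next queue of the same class. The totals transmitted in the slot must lie in $\Lambda(\omega(t))$. Traffic is divisible, and a job is *delivered* once all of it has reached its destination.

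Let $\bar\Lambda=\sum_\omega p(\omega)\,\mathrm{conv}\,\Lambda(\omega)$. Let $\mathcal C$ be the set of $r\in[0,B]^K$ for which some $y\in\bar\Lambda$ is, for each $k$, an $s_k$–$d_k$ flow of value $r_k$. The set $\mathcal C$ is compact and convex. As in [3], we assume that $(\eta,\dots,\eta)\in\mathcal C$ for some $\eta>0$.

### 2.2 Utility Model

A *utility function* is a nondecreasing, concave, $L$-Lipschitz function on $[0,B]$ that vanishes at $0$. A *profile* $f=(f_k)$ assigns one to each class. A class-$k$ job of size $r$ earns $f_k(r)$ if it is delivered by slot $T$, and nothing otherwise.

The operator observes $f_k(r)$ exactly, at the end of the slot of delivery. Under *immediate feedback*, it observes this value at the end of the slot of injection, but utility is still earned only on delivery.

### 2.3 Problem Formulation

All policies may randomize, and all know $T$ and the network, including $p$. None sees future states. An *admissible* policy learns about $f$ only through feedback. Let $U$ denote the total utility earned, and let $V_T(f)$ be the supremum of $\mathbb E U$ over policies that know $f$.

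**Definition 1 (Regret).** The regret of a policy $\pi$ on a profile $f$ is $R(\pi,f)=V_T(f)-\mathbb E_{\pi,f}U$.

**Remark.** Besides revealing $p$, we specialize [3] by normalizing $f_k(0)=0$, taking finitely many states and compact rate sets, and letting rates be lowered continuously. The paper [3] requires only that a rate can be set to zero. Our lower-bound instances belong to the model of [3], and hiding $p$ cannot make them easier.

Throughout, $T\ge2$. The letters $c,C$ denote positive constants that depend only on the network, $B$ and $L$, and may change from line to line.

## 3 Bounds on the Optimal Utility

For continuous concave functions $g=(g_k)$ on $[0,B]$, define the static optimum
$$OPT(g)=\max_{r\in\mathcal C}\sum_k g_k(r_k).$$
Let $\tilde r_k(t)$ equal $r_k(t)$ if that job is delivered by slot $T$, and $0$ otherwise. Then $U=\sum_{k,t}f_k(\tilde r_k(t))$. Our first lemma is Theorem 1 of [3], in the form that we need.

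**Lemma 1.** *Every policy satisfies $\mathbb E\sum_{k,t}g_k(\tilde r_k(t))\le T\cdot OPT(g)$ for every such $g$.*

**Definition 2 (Static gap).** $\Gamma_T(f)=T\cdot OPT(f)-V_T(f)$.

**Lemma 2.** *Every profile satisfies $0\le\Gamma_T(f)\le C\sqrt{T\log T}$.*

**Lemma 3.** *For $0\le n\le T$, we have $V_{T-n}(f)\ge V_T(f)-KLBn$.*

We will also use a simple way to move traffic. Call a link $e$ *usable* for class $k$ if $\sum_\omega p(\omega)\max_{\lambda\in\Lambda(\omega)}\lambda_e^k>0$, and let $\kappa$ be the smallest of these positive values. Every class has a path of usable links to its destination.

Suppose that one usable link is run at its largest rate in every slot. By Wald's identity, a volume $z$ crosses it in at most $(z+A)/\kappa$ slots in expectation. By Hoeffding's inequality, it crosses within $\lceil 2z/\kappa\rceil$ slots except with probability $e^{-cz}$.

## 4 Lower Bound under Queueing Delay

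The main result of this section is the following.

**Theorem 1.** *There is a network with five nodes, five classes and two equally likely states, with $B=8$ and $L=1$, that has the following property. For every $T$ and every $\delta$ with $8\sqrt{(\log T)/T}\le\delta\le1/10$, there is a finite family $\mathcal F_\delta$ of profiles such that:*

*(a) every $f\in\mathcal F_\delta$ has $\Gamma_T(f)\le1/\delta+C\log T$;*

*(b) every admissible policy $\pi$, even one that knows $\mathcal F_\delta$, has*
$$\max_{f\in\mathcal F_\delta}R(\pi,f)\ge c\,\delta^{-1/3}-C\log T;$$

*(c) under immediate feedback, one admissible policy has regret at most $C\log T$ on every $f\in\mathcal F_\delta$.*

### 4.1 The Network

The state in slot $t$ is a fair sign $\xi_t\in\{-1,+1\}$. Each link's capacity may be divided arbitrarily among the classes allowed on it.

| Link | Capacity | Classes allowed |
|---|---|---|
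| direct, $s\to d$ | $8$ | 0, 3 |
| feeder, $s\to n_1$ | $8$ | 0 |
| entry, $n_1\to n_2$ | $1+\xi_t$ | 0, 1 |
| exit, $n_2\to d$ | $1$ | 0, 2 |
| tail, $d\to d'$ | $2-\xi_t$ | 2, 4 |

Classes 0 and 3 go from $s$ to $d$. Class 1 goes from $n_1$ to $n_2$, class 2 from $n_2$ to $d'$, and class 4 from $d$ to $d'$. Only class 0 has a choice of route. It can take the direct link or the *lane* $s\to n_1\to n_2\to d$.

### 4.2 The Utility Functions

Four utilities are common to the whole family:
$$f_1(r)=\min(r,1+\delta),\quad f_2(r)=r,\quad f_3(r)=r/4,\quad f_4(r)=\min(r,1-\delta).$$

The utility of class 0 is a perturbation of
$$h(r)=r\quad(0\le r\le2),\qquad h(r)=4-4/r\quad(2\le r\le8).$$
Put $M=\lfloor\delta^{-1/3}\rfloor$, $w=1/(24M)$ and $z_i=1/8+iw$ for $0\le i\le M$. *Cell* $i$ is the set of sizes $r$ with $1/r\in[z_{i-1},z_i]$. The $M$ cells cover $[6,8]$.

For $\theta\in\{0,1\}^M$, obtain $h_\theta$ from $h$ by replacing $h$ with its chord on each cell $i$ that has $\theta_i=0$. This gives a utility function. Let $f^\theta$ be the profile with $f_0=h_\theta$, and let $\mathcal F_\delta=\{f^\theta\}$.

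We have $h_\theta\le h$, and $2+r/4-h(r)=(r-4)^2/(4r)$ for $r\ge2$. It follows that
$$h_\theta(r)\le 2+\frac r4-\frac16\,\mathbf 1\{r\ge6\}\quad\text{on }[0,8],\qquad h_\theta(4)=3.\tag{1}$$

The idea of the construction is as follows. Class 1 leaves about $1/\delta$ units of entry capacity free, but only early in the horizon. Class 2 can spare about $1/\delta$ units of exit capacity, but only late. A good policy therefore parks class-0 jobs in the lane and hopes to deliver them at the end.

Each parked job replaces a direct job, which by (1) is a fixed cost of $2$. So parked jobs must be large, and their best size grows as their chance of delivery falls. Along the lane, that size sweeps through every cell. Each cell is used by about $1/(\delta M)$ jobs, and not knowing its bit costs about $1/M^2$ per job. Learning the bit in time costs a constant. The two costs balance at $M\approx\delta^{-1/3}$.

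### 4.3 Regret Analysis

#### 4.3.1 Free Capacity

Let $\zeta_t=\xi_t-\delta$, $X_t=\zeta_1+\dots+\zeta_t$ and $S=\lfloor T/2\rfloor$. Extend each of the sequences
$$(\zeta_1,\dots,\zeta_S)\qquad\text{and}\qquad(\zeta_T,\zeta_{T-1},\dots,\zeta_{S+1})$$
to an infinite sequence by appending fresh independent copies of $\zeta_1$. Let $G$ and $F$, respectively, be the largest partial sums of the two sequences, counting the empty sum. They will measure the free entry and exit capacity. Note that $F$ is independent of $(G,\xi_1,\dots,\xi_S)$.

Let $\gamma>0$ solve $\log\cosh\gamma=\gamma\delta$, and put $q(v)=e^{-\gamma v}$.

**Lemma 4.** *We have $2\delta\le\gamma\le3\delta$, and for $v\ge0$,*
$$q(v+1)\le\mathbb P(F\ge v)=\mathbb P(G\ge v)\le q(v).$$
*Moreover, there is an event $\mathcal A$ of probability at least $1-T^{-4}$ on which*
$$|X_t-X_u+\delta(t-u)|\le4\sqrt{(t-u)\log T}\quad\text{for all }0\le u<t\le T,\tag{2}$$
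$$G=\max_{0\le t\le S}X_t=\max_{0\le t\le T}X_t,\qquad F=\max_{S\le t\le T}(X_T-X_t)=\max_{0\le t\le T}(X_T-X_t).\tag{3}$$

#### 4.3.2 The Dynamic Optimum

Number the traffic that enters the lane by its *position* $v>0$, in order of entry. FIFO service preserves this order. For $x\ge1/8$, define
$$\chi_\theta(v,x)=x\big(q(v)h_\theta(1/x)-2\big),\qquad\chi_\theta(v,0)=0.$$
Informally, this is the net value per unit of volume of parking jobs of size $1/x$ at position $v$. The choice $x=0$ means parking nothing. Set
$$\psi_\theta(v)=\max_{x\in\{0\}\cup[1/8,\infty)}\chi_\theta(v,x),\qquad U^0=7T+X_T-G-F.$$
The function $\psi_\theta$ is nonincreasing and takes values in $[0,1/4]$. It vanishes once $q(v)\le4/7$.

Let $N$ be the number of class-0 jobs with size in $[6,8]$ that are delivered by slot $S$. Let $\mathcal H$ consist of $G$, the policy's random seed, and the states, actions and feedback up to slot $S$. The next lemma bounds every policy, including those that split jobs between routes or take capacity from other classes.

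**Lemma 5.** *For every policy and every $\theta$,*
$$\mathbb EU\le\mathbb EU^0+\mathbb E\int_0^G\chi_\theta(v,x(v))\,dv-\frac{\mathbb EN}6+C.$$
*Here $x(v)\in\{0\}\cup[1/8,\infty)$ is computed from $\mathcal H$ by a rule that does not involve $\theta$.*

A *plan* for $\theta$ is a finite deterministic sequence of sizes $\rho_1,\dots,\rho_n\in[4,8]$ whose partial sums $e_j=\rho_1+\dots+\rho_j$ satisfy $\psi_\theta(e_n)=0$. With $e_0=0$, its *error* is
$$\varepsilon=\sum_{j=1}^n\big[\psi_\theta(e_{j-1})-\chi_\theta(e_{j-1},1/\rho_j)\big].$$

**Lemma 6.** *Given a plan with error $\varepsilon$, there is a policy with*
$$\mathbb EU\ge\mathbb EU^0+\mathbb E\int_0^G\psi_\theta(v)\,dv-8\varepsilon-C\log T.$$
*The policy injects planned jobs in order, at most one per slot. It needs $\rho_j$ only after injecting planned job $j-1$, and it uses no other information about $\theta$.*

To find good plans, consider the parabola
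$$\bar\chi(v,x)=q(v)(4x-4x^2)-2x,\qquad\text{with vertex at}\quad x^*(v)=\frac12-\frac{e^{\gamma v}}4\le\frac14.$$
On $\{0\}\cup[1/8,1/2]$, the function $\chi_\theta(v,\cdot)$ equals $\bar\chi(v,\cdot)$, except that it follows the chord of $\bar\chi$ on $[z_{i-1},z_i]$ when $\theta_i=0$. This is because $x\mapsto x\,g(1/x)$ is affine whenever $g$ is affine. For $x>1/2$, we have $\chi_\theta(v,x)<\bar\chi(v,1/2)$. A maximizer of $\chi_\theta(v,\cdot)$ can therefore be chosen as follows.

- If $x^*(v)\ge1/6$, take $x^*(v)$.
- If $x^*(v)\le1/8$, take the better of $0$ and $1/8$, preferring $0$ in a tie.
- Otherwise, take the best point of an interval $[z_{i-1},z_i]$ containing $x^*(v)$. In this case $\psi_\theta(v)>0$.

Only the third case depends on $\theta$, and it depends only on $\theta_i$. Choosing maximizers successively until $\psi_\theta$ vanishes gives a plan with error zero. Lemmas 5 and 6 thus determine the dynamic optimum:
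$$\Big|V_T(f^\theta)-\mathbb EU^0-\mathbb E\int_0^G\psi_\theta(v)\,dv\Big|\le C\log T.\tag{4}$$

#### 4.3.3 Proof of Theorem 1

*Part (a).* Consider a static solution that sends a flow $z$ through the lane. By (1), classes 0 and 3 together earn at most $4+z/4$. Classes 1 and 2 each earn at most $1-z$, and class 4 earns at most $1-\delta$. Hence $OPT(f^\theta)\le7-\delta$.

Lemma 4 gives $\mathbb EF=\mathbb EG\le1/(2\delta)$, so $\mathbb EU^0\ge(7-\delta)T-1/\delta$. The claim follows from (4) and $\psi_\theta\ge0$.

*Part (b).* Draw $\theta$ uniformly at random. By (4) and Lemma 5, the average regret is at least
$$\mathbb E\int_0^G\big[\psi_\theta(v)-\chi_\theta(v,x(v))\big]\,dv+\frac{\mathbb EN}6-C\log T.\tag{5}$$
The integrand is nonnegative.

Call cell $i$ *hidden* if no class-0 job with size in its interior is delivered by slot $S$. At least $M-N$ cells are hidden. Flipping the bit of a hidden cell leaves $\mathcal H$ unchanged. So, given $\mathcal H$, the bits of the hidden cells are uniform.

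Let $v_0=\gamma^{-1}\log(3/2)$. On $[0,v_0]$, we have $q\ge2/3$, and $x^*$ decreases from $1/4$ to $1/8$ at speed at most $3\gamma/8$. The intervals
$$J_i=\{v:\ z_{i-1}+w/8\le x^*(v)\le z_{i-1}+w/4\}$$
are therefore disjoint subsets of $[0,v_0]$. Each has length at least $w/(3\gamma)\ge w/(9\delta)$.

Fix a hidden cell $i$ and $v\in J_i$. Write $q=q(v)$ and $x^*(v)=z_{i-1}+w\mu/2$, so that $\mu\in[1/4,1/2]$. The value $\chi^0=\chi_\theta(v,z_{i-1})$ does not depend on $\theta$. For $x=z_{i-1}+wy$,
$$\bar\chi(v,x)-\chi^0=4qw^2\,y(\mu-y).$$
On $0\le y\le1$, the chord gives $4qw^2y(\mu-1)$ instead.

We always have $\psi_\theta(v)\ge\chi^0$. If $\theta_i=1$, taking $y=\mu/2$ gives $\psi_\theta(v)\ge\chi^0+qw^2\mu^2\ge\chi^0+w^2/24$. Thus
$$\mathbb E[\psi_\theta(v)\mid\mathcal H]\ge\chi^0+w^2/48.$$

Now consider the policy's choice $x(v)$. If $x(v)\notin[z_{i-1},z_i]$, then $\chi_\theta(v,x(v))\le\chi^0$ for every $\theta$, because $y(\mu-y)\le0$ outside $[0,1]$. If $x(v)=z_{i-1}+wy$ with $y\in[0,1]$, then
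$$\mathbb E[\chi_\theta(v,x(v))\mid\mathcal H]-\chi^0=4qw^2y\Big(\mu-\frac{1+y}2\Big)\le0.$$

On the event $G\ge v_0$, each hidden cell therefore contributes at least
$$\frac{w^2}{48}\cdot\frac w{9\delta}\ge c_0:=\frac1{432\cdot24^3}$$
to the conditional expectation of the integral in (5). Since $c_0<1/6$, we have $c_0(M-N)^++N/6\ge c_0M$. Finally, $\mathbb P(G\ge v_0)\ge\frac23e^{-\gamma}\ge\frac13$. So (5) is at least $c_0M/3-C\log T$, which proves (b).

*Part (c).* Build the plan online with the three-case rule above, making one change. When the third case calls for a bit $\theta_i$ that is not yet known, use the midpoint $x=(z_{i-1}+z_i)/2$. Immediate feedback on this job reveals $\theta_i$ before the next size is needed.

At the midpoint, $\bar\chi$ is within $w^2$ of its maximum, and the chord is within $w^2$ of $\bar\chi$. The change is made at most once per cell, so the plan has error at most $2Mw^2\le1$. For each $\theta$, the resulting plan is deterministic. Lemma 6 and (4) give regret at most $C\log T$. ∎

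## 5 Online Scheduling Policy

We now show that Theorem 1 is tight up to logarithms. To *probe* $f_k$ at $r$, the policy injects a single job of size $r$ into the empty network and moves it, one link at a time, along a usable path. It injects nothing else until the job is delivered. A probe takes at most $C$ slots in expectation and leaves the network empty.

### 5.1 The Refinement Algorithm

Let $f_k$ be a utility function, let $\ell_k\ge f_k$ be a known affine function, and let $m\ge2$. Write $g=\ell_k-f_k$. For $I=[a,b]$, define
$$D(I)=f_k\Big(\frac{a+b}2\Big)-\frac{f_k(a)+f_k(b)}2.$$

**Algorithm 1: Refine$(\ell_k,m)$.**

1. Begin by examining $I=[0,B]$.
2. To examine $I=[a,b]$, probe its endpoints and its midpoint. Accept $I$ if $4D(I)\le\min(g(a),g(b))/m^2+1/T$. Otherwise reject it and examine both halves.
3. Return the piecewise linear interpolant $\hat f_k$ of $f_k$ at the endpoints of the accepted intervals.

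**Lemma 7.** *Suppose that $\ell_k$ has slope in $[0,L]$ and that $\ell_k(0)\le C$. Then Refine uses $O(m\log^2T)$ probes and returns a utility function that satisfies*
$$0\le f_k-\hat f_k\le\frac{\ell_k-f_k}{m^2}+\frac1T\quad\text{on }[0,B].\tag{6}$$

The approximation is coarse only where $\ell_k-f_k$ is large. For a good choice of $\ell$, an optimal policy rarely delivers jobs of those sizes.

### 5.2 The Probe-and-Plan Policy

**Algorithm 2: Probe-and-Plan.**

1. Set $\ell_k\equiv LB$ for all $k$. Repeat the following $\lceil\log_2T\rceil$ times.
   - For each $k$, compute $\hat f_k=\text{Refine}(\ell_k,2)$ and put $\bar f_k=\frac45(\hat f_k+\ell_k/4+1/T)$.
   - Replace $\ell$ by affine functions $\ell_k\ge\bar f_k$, with slopes in $[0,L]$, such that $OPT(\ell)=OPT(\bar f)$.
2. For $m=2,4,8,\dots$, compute $\hat f_k=\text{Refine}(\ell_k,m)$ for all $k$. Stop at the first $m$ with $T\cdot OPT(\ell)-V_T(\hat f)\le m^3$.
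3. For the remaining slots, run a policy whose value for the profile $\hat f$ is within $1$ of optimal.

The affine functions in Step 1 exist by first-order optimality. Extend each piecewise linear $\bar f_k$ to $\mathbb R$ as the minimum of its pieces, and let $\bar r$ maximize $\sum_k\bar f_k$ over $\mathcal C$. Some supergradient $\beta\in[0,L]^K$ at $\bar r$ satisfies $\beta\cdot(r-\bar r)\le0$ for all $r\in\mathcal C$. Take $\ell_k(r)=\bar f_k(\bar r_k)+\beta_k(r-\bar r_k)$.

### 5.3 Policy Analysis

**Theorem 2.** *In every network of Section 2, with known $p$ and exact feedback on delivery, the Probe-and-Plan policy $\pi$ satisfies, for every profile $f$,*
$$R(\pi,f)\le C\big(\Gamma_T(f)^{1/3}\log^2T+\log^3T\big).$$

**Remark.** The policy does not need to know $\Gamma_T(f)$. If the network has one state and a convex rate set, a static flow can be carried out within each slot. Then $\Gamma_T(f)=0$, and the regret is $O(\log^3T)$.

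*Proof.* We treat the three steps in turn.

*Step 1.* Suppose that $\ell\ge f$, and put $\Delta=OPT(\ell)-OPT(f)$. Inequality (6) with $m=2$ rearranges to $f_k\le\bar f_k$, so the next $\ell$ also dominates $f$. Since $\hat f\le f$,
$$OPT(\bar f)\le\tfrac45\big(OPT(f)+OPT(\ell)/4+K/T\big)\le OPT(f)+\Delta/5+K/T.$$
Initially $\Delta\le KLB$. So $\Delta\le C$ throughout, and $\Delta\le C/T$ at the end. Also $0\in\mathcal C$ gives $0\le\ell_k(0)\le OPT(\ell)\le C$, so Lemma 7 applies to every call. This step uses $O(\log^3T)$ probes.

*Step 2.* Put $\Gamma'=T\cdot OPT(\ell)-V_T(f)$, so that $0\le\Gamma'\le\Gamma_T(f)+C$. By (6),
$$\hat f_k\ge(1+m^{-2})f_k-m^{-2}\ell_k-1/T.$$
Evaluate this at $\tilde r_k(t)$ under an arbitrary policy that knows $f$, sum over $k$ and $t$, and apply Lemma 1 to $\ell$. Taking the supremum over such policies gives
$$0\le V_T(f)-V_T(\hat f)\le\Gamma'/m^2+K.\tag{7}$$

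The quantity tested in Step 2 thus lies between $\Gamma'$ and $2\Gamma'+K$. The step ends with $m\le C(1+\Gamma_T(f))^{1/3}$, after $O(m\log^2T)$ probes. At that point $\Gamma'\le m^3$, so (7) gives $V_T(f)-V_T(\hat f)\le m+K$.

*Step 3.* Let $\tau\le T$ be the number of slots spent probing. Then $\mathbb E\tau\le C(m\log^2T+\log^3T)$. If $\tau<T$, the network is empty at time $\tau$, and the later states are independent of the past. Since $f\ge\hat f$, Lemma 3 gives
$$\mathbb EU\ge\mathbb E\,V_{T-\tau}(\hat f)-1\ge V_T(\hat f)-KLB\,\mathbb E\tau-1.$$
This also covers $\tau=T$, because $V_0=0$. Combining the bounds proves the theorem. ∎

Theorem 2 with Lemma 2, and Theorem 1 with $\delta=8\sqrt{(\log T)/T}$, give the following.

**Corollary 1.** *With known statistics and exact feedback on delivery, every network of Section 2 has*
$$\inf_\pi\sup_fR(\pi,f)=O(T^{1/6}\log^{13/6}T).$$
*For the network of Section 4.1, the same quantity is $\Omega\big((T/\log T)^{1/6}\big)$.*

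## 6 Conclusion and Future Directions

We determined, up to logarithms, the worst-case cost of learning concave utilities from exact feedback in a known network. It is the cube root of the static gap, and so is $\tilde\Theta(T^{1/6})$ at its largest. On the families that attain it, the polynomial cost is caused by queueing delay, since immediate feedback reduces it to $O(\log T)$.

Three questions remain open. Our construction gives one class two routes, and the exponent for fixed routes may be smaller. We proved the immediate-feedback bound only for the families $\mathcal F_\delta$, and we do not know the worst case over all networks and utilities. Finally, we do not know whether a computationally efficient policy can attain the cube-root bound.

## References

[1] F. Kelly, A. Maulloo and D. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *J. Operational Research Society*, 1998.

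[2] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] X. Fu and E. Modiano. Learning-NUM: Network utility maximization with unknown utility functions and queueing delay. arXiv:2012.09222; *MobiHoc*, 2021.

[4] X. Fu and E. Modiano. Elastic job scheduling with unknown utility functions. *Performance Evaluation* 152, 2021.

[5] S. Chadaga and E. Modiano. Drift plus optimistic penalty: A learning framework for stochastic network optimization with improved regret bounds. arXiv:2509.03762.

[6] X. Fu and E. Modiano. Optimal routing to parallel servers with unknown utilities—multi-armed bandit with queues. *IEEE/ACM Trans. Networking*, 2023.

[7] Y. Dai and L. Huang. Adversarial network optimization under bandit feedback: Maximizing utility in non-stationary multi-hop networks. arXiv:2408.16215.

[8] A. Agarwal, D. Foster, D. Hsu, S. Kakade and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optimization*, 2013.

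[9] M. J. Neely. A converse result on convergence time for opportunistic wireless scheduling. arXiv:2001.01031.

[10] M. Wijewardena, M. J. Neely and B. Krishnamachari. Network utility maximization under restless Markovian bandit feedback: State-oblivious learning with queue stability. arXiv:2612.19474.

[11] P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

[12] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.

[13] A. Arlotto and I. Gurvich. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems*, 2019.

[14] R. Burkard, H. Hamacher and G. Rote. Sandwich approximation of univariate convex functions with an application to separable convex programming. *Naval Research Logistics*, 1991.

[15] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 1992.

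## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

The traffic of the delivered class-$k$ jobs forms an $s_k$–$d_k$ flow of value $\sum_t\tilde r_k(t)$. These flows are dominated by the sum of the $T$ transmitted rate vectors, each of which has expectation in $\bar\Lambda$. The set $\bar\Lambda$ is convex and downward closed, so $\frac1T\mathbb E\sum_t\tilde r(t)\in\mathcal C$. Jensen's inequality completes the proof. ∎

### A.2 Proof of Lemma 2

Nonnegativity follows from Lemma 1. For the upper bound, let $r$ attain $OPT(f)$, with a flow $y\in\bar\Lambda$. By cancelling cycles, we may take $y$ to be acyclic for each class. Draw offered rates $\lambda(t)\in\Lambda(\omega(t))$, i.i.d. over time, with mean $y$. In each slot, inject $r$. For each class, let the nodes transmit in topological order as much as $\lambda(t)$ allows.

Each queue satisfies $Q(t)\le[Q(t-1)+\alpha(t)]^+$, where $\alpha(t)$ is its injection plus offered inflow minus offered outflow. These increments are i.i.d., bounded and of mean zero. Hoeffding's inequality and a union bound over time intervals show that, with probability at least $1-1/T$, all queues stay below $C\sqrt{T\log T}$.

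Stop injecting $C'\sqrt{T\log T}$ slots before the end. Empty the queues one at a time in topological order, each over a link that carries positive flow for its class. Such a link is usable. For large enough $C'$, this finishes with probability $1-O(1/T)$, and then every injected job is delivered. The expected loss against $T\cdot OPT(f)$ is $O(\sqrt{T\log T})$. ∎

### A.3 Proof of Lemma 3

Take a policy for horizon $T$. Simulate its first $n$ slots on privately drawn states, and call the traffic injected in those slots fictitious. Then feed the policy the $T-n$ real states and inject the jobs that it requests. For each of its transmissions, move only the non-fictitious part.

The real queues always equal the simulated queues with the fictitious traffic deleted. The real rates are feasible by downward closure. Only the $nK$ fictitious jobs are lost, and each is worth at most $LB$. ∎

### A.4 Proof of Lemma 4

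The inequalities $a^2/2-a^4/12\le\log\cosh a\le a^2/2$ give $2\delta\le\gamma\le3\delta$.

The tail estimate is Lundberg's classical bound. Since $\mathbb Ee^{\gamma\zeta_1}=1$, the exponential of $\gamma$ times the walk is a martingale. Stop it when the walk first reaches level $v$ or above. The walk tends to $-\infty$, and its overshoot is at most $1$. Optional stopping gives
$$e^{\gamma v}\,\mathbb P(G\ge v)\le1\le e^{\gamma(v+1)}\,\mathbb P(G\ge v).$$
The variable $F$ has the same law as $G$.

Let $\mathcal A$ be the event that (2) holds and that both extended walks are negative at every step $n\ge S$. By Hoeffding's inequality, (2) fails with probability at most $2T^{-6}$. Since $S\ge T/3$ and $\delta^2\ge64(\log T)/T$, the second condition fails with probability at most $2\sum_{n\ge S}e^{-n\delta^2/2}\le2T^{-9}$. So $\mathbb P(\mathcal A)\ge1-T^{-4}$.

For $n\ge S$, we have $\delta n>4\sqrt{n\log T}$. By (2), any $n\ge S$ consecutive real increments then have a negative sum. This and the negativity of the extended walks give (3). ∎

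In the next two proofs, all the quantities compared are bounded by $C(T+F+G)$, whose second moment is $O(T^2)$. By the Cauchy–Schwarz inequality, the complement of $\mathcal A$ contributes $O(1)$ to their expectations. It is therefore enough to prove the pathwise inequalities on $\mathcal A$.

### A.5 Proof of Lemma 5

Let $W_t$ and $Z_t$ be the volumes of class 0 that have crossed the entry and exit links by slot $t$. Let $U_k$ be the utility earned by class $k$.

**Step 1: The other classes.** Fix $u\in\{0,\dots,T\}$. Class-1 jobs injected by slot $u$ earn at most $(1+\delta)u$. Later ones earn at most the class-1 volume served after $u$. Hence
$$U_1\le(1+\delta)T+X_T-X_u-(W_T-W_u).$$
Apply this with $u=0$, and with a $u\le S$ for which $X_u=G$. We obtain
$$U_1\le(1+\delta)T+X_T-G-P_1,\qquad P_1=W_T-\bar v\ge0,\quad\bar v=\min(G,W_S).$$

Similarly, at most $u-Z_u$ units of class 2 reach $d'$ by slot $u$, and class-4 jobs injected by then earn at most $(1-\delta)u$. The remaining utility of these two classes is at most the tail capacity after $u$. Hence
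$$U_2+U_4\le(2-\delta)T-Z_u-(X_T-X_u).$$
Apply this with $u=T$, and with a $u\ge S$ for which $X_T-X_u=F$. We obtain
$$U_2+U_4\le(2-\delta)T-F-P_2,\qquad P_2=\max(Z_T-F,\,Z_S)\ge0.$$

Let the $j$th class-0 job have size $r_j$. Let $a_j$ and $b_j$ be the amounts of it sent over the direct and feeder links by slot $T$. Then $U_3\le2T-\frac14\sum_ja_j$. Adding the bounds gives
$$U\le U^0-P_1-P_2+\sum_{j=1}^T\nu_j,\qquad\nu_j=\mathbf 1\{j\text{ delivered}\}\,h_\theta(r_j)-\frac{a_j}4-2.\tag{8}$$
An undelivered job has $\nu_j\le0$. By (1), a delivered job has $\nu_j\le b_j/4-\frac16\mathbf 1\{r_j\ge6\}$.

**Step 2: Jobs that are not parked.** By FIFO service at $s$, the lane part of job $j$ occupies an interval of positions $I_j=(e_j-b_j,e_j]$. Call job $j$ *parked* if $b_j>0$, $e_j\le\bar v$, and at the end of slot $S$ it has entirely left $s$ but has not been delivered. The set of parked jobs and their values $r_j,a_j,b_j,e_j$ are determined by $\mathcal H$.

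If $e_j<\bar v$, then traffic of a later job has left $s$ by slot $S$, so all of job $j$ has left too. A delivered job with $b_j>0$ that is not parked therefore falls into one of three groups.

- It is delivered by slot $S$. These jobs have total lane volume at most $Z_S\le P_2$.
- Its interval lies in $(\bar v,W_T]$. These jobs have total lane volume at most $P_1$.
- Its interval contains $\bar v$. There is at most one such job, with lane volume at most $8$.

None of the $N$ jobs counted in the lemma is parked. Hence
$$\sum_{j\text{ not parked}}\nu_j\le\tfrac14(P_1+P_2+8)-N/6.\tag{9}$$

**Step 3: Parked jobs.** For a parked job, define
$$\sigma_j=\mathbf 1\{F\ge e_j\}\,h_\theta(r_j)+\mathbf 1\{F<e_j\}\big(h_\theta(r_j)-\tfrac34b_j\big)^+-\frac{a_j}4-2.$$
Then $\nu_j\le\sigma_j+\frac34b_j\mathbf 1\{j\text{ delivered},\ e_j>F\}$. The intervals of delivered jobs with $e_j>F$ lie in $(F-8,Z_T]$, so their total length is at most $P_2+8$. Combining this with (8) and (9) gives
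$$U\le U^0+8-N/6+\sum_{j\text{ parked}}\sigma_j.\tag{10}$$

**Step 4: Averaging over $F$.** Fix a parked job $j$ and $v\in I_j$, and write $q=q(v)$. The variable $F$ is independent of $\mathcal H$, and $\mathbb P(F\ge e_j\mid\mathcal H)\le q(e_j)\le q$. Thus
$$\mathbb E[\sigma_j\mid\mathcal H]\le q\,h_\theta(r_j)+(1-q)\big(h_\theta(r_j)-\tfrac34b_j\big)^+-\frac{a_j}4-2.\tag{11}$$

Suppose first that $h(r_j)\le\frac34b_j$. Then the positive part vanishes. Since $a_j=r_j-b_j$, the right side of (11) equals
$$\frac{b_j}4-\Big(2+\frac{r_j}4-q\,h_\theta(r_j)\Big).$$
The term in parentheses is nonnegative by (1). Multiplying it by $b_j/r_j\le1$ gives the upper bound $b_j\chi_\theta(v,1/r_j)$. In this case, set $x(v)=1/r_j$ on $I_j$.

Suppose instead that $h(r_j)>\frac34b_j$. Replace $h_\theta$ by $h$ in (11), and use $h(r_j)\le2+r_j/4$. This gives the upper bound
$$\frac{b_j}4-\frac34(1-q)b_j=b_j\,\frac{3q-2}4=b_j\chi_\theta(v,1/4).$$
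In this case, set $x(v)=1/4$ on $I_j$.

Set $x(v)=0$ outside the intervals of the parked jobs. These intervals are disjoint subsets of $(0,G]$, and the rule defining $x$ does not involve $\theta$. Averaging over $v\in I_j$ and summing over $j$ gives
$$\sum_{j\text{ parked}}\mathbb E[\sigma_j\mid\mathcal H]\le\int_0^G\chi_\theta(v,x(v))\,dv.$$
Taking expectations in (10) completes the proof. ∎

### A.6 Proof of Lemma 6

**The entry link.** Class 1 injects a job of size $1+\delta$ in every slot and has priority on the entry link. Its backlog follows $Q_t=[Q_{t-1}-\zeta_t]^+$. The capacity that it has left unused by slot $t$ is $\max_{u\le t}X_u$, which grows by at most $1$ per slot. Class 0 may use this capacity. On $\mathcal A$,
$$U_1\ge(1+\delta)T+X_T-G-2.$$

**The source.** In a slot $t\le S$, suppose that the plan is not exhausted and that the class-0 queue at $n_1$ holds less than one unit. Then class 0 injects the next planned job and moves it to $n_1$. In every other slot of the horizon, it injects a job of size $4$ and sends it directly. Class 3 injects and sends whatever fills the direct link.

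Classes 0 and 3 together earn $4$ in a slot with a direct class-0 job. In a slot with a planned job, they earn $2$, plus that job's utility if it is delivered.

Until the plan is exhausted, class 0 always has enough traffic at $n_1$ to use the spare entry capacity. So a volume $\min(G,e_n)$ reaches $n_2$ by slot $S$. Every planned job with $e_j\le G$ is injected. At most two others are injected, since job $j$ is injected only if $e_{j-1}<G+1$.

**The exit and tail links.** Class 4 injects a job of size $1-\delta$ in every slot and sends it at once. This leaves capacity $1-\zeta_t$ on the tail link, which class 2 uses as fully as it can. Let $Y_t$ be the class-2 backlog at $d$ after slot $t$, and put
$$H(a)=\delta a+4\sqrt{a\log T}+1.$$

Call slot $t$ a *release* if $t>S$ and $Y_{t-1}\ge H(T-t+1)$. In a release, class 2 injects nothing, and the exit link serves class 0. In every other slot, class 2 injects a unit job and moves it to $d$. Thus
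$$Y_t=\big[Y_{t-1}+\zeta_t-\mathbf 1\{t\text{ is a release}\}\big]^+.$$

On $\mathcal A$, no tail capacity is wasted from the first release onward. Indeed, let $t$ be the latest release at or before slot $t'$. By (2),
$$Y_{t-1}-1+X_{t'}-X_{t-1}\ge H(T-t+1)-H(t'-t+1)\ge0.$$

Without releases, the total wasted capacity would be $-\min_tX_t=F-X_T$. Releases cannot decrease the waste. They do not increase it either, since all waste occurs before the first release. Class 2 therefore sends exactly $T-F$ units over the tail link. It follows that $U_2+U_4\ge(2-\delta)T-F-1$, and that the number of releases is $F-Y_T$.

To bound $Y_T$, let $t$ be the last slot that is not a release, and put $a=T-t$. If $t>S$, then $Y_t\le H(a+1)+1$. If $t=S$, the same bound holds, because (2) gives $Y_S\le4\sqrt{S\log T}$ and $a\ge S$. Using (2) again,
$$Y_T=Y_t+X_T-X_t-a\le8\sqrt{(a+1)\log T}+3-a\le C\log T.$$

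**The total.** All releases occur after slot $S$. So every planned job with $e_j\le\min(G,F-Y_T)$ is delivered. Only $O(\log T)$ planned jobs have $F-Y_T<e_j\le F$. Hence, on $\mathcal A$,
$$U\ge U^0+\sum_{j:\,e_j\le G}\big(\mathbf 1\{F\ge e_j\}\,h_\theta(\rho_j)-2\big)-C\log T.$$

Given $G$, Lemma 4 and $h_\theta\le4$ show that the $j$th summand has expectation at least
$$\rho_j\,\chi_\theta(e_{j-1},1/\rho_j)-4\big(q(e_{j-1})-q(e_j+1)\big).$$
The intervals $[e_{j-1},e_j+1]$ cover each point at most twice, so the subtracted terms sum to at most $8$. Finally, $\psi_\theta$ is nonincreasing, is at most $1/4$, and vanishes beyond $e_n$. Therefore
$$\sum_{j:\,e_j\le G}\rho_j\,\chi_\theta(e_{j-1},1/\rho_j)\ge\sum_{j:\,e_j\le G}\rho_j\,\psi_\theta(e_{j-1})-8\varepsilon\ge\int_0^G\psi_\theta(v)\,dv-2-8\varepsilon.$$
Taking expectations proves the lemma. ∎

### A.7 Proof of Lemma 7

An interpolant of a utility function is a utility function that lies below it.

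**Accuracy.** On $I=[a,b]$, the difference between $f_k$ and its chord is concave and vanishes at the endpoints. It is therefore at most $2D(I)$. It follows that $\min(g(a),g(b))\le g(r)+2D(I)$ for all $r\in I$. For an accepted interval,
$$4D(I)\le\frac{g(r)+2D(I)}{m^2}+\frac1T.$$
Thus $2D(I)\le g(r)/m^2+1/T$, which proves (6).

**Number of probes.** The function $g$ is convex and nonnegative, and
$$4D(I)\le|I|\,\big(g'_-(b)-g'_+(a)\big)\le L|I|.$$
So every interval of length at most $1/(LT)$ is accepted, and the recursion has depth $O(\log T)$.

Fix a depth, and let $l$ be the length of its intervals. Fix a minimizer of $g$. Let $a_1<\dots<a_n$ be the left endpoints of the rejected intervals at this depth that lie entirely to the right of the minimizer. Put
$$u_j=g(a_j)+m^2/T,\qquad v_j=l\,g'_+(a_j)\ge0.$$
Convexity gives $u_{j+1}\ge u_j+v_j$. Rejection gives $v_{j+1}\ge v_j+u_j/m^2$. Therefore
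$$u_{j+1}+mv_{j+1}\ge(1+1/m)(u_j+mv_j).$$

The quantity $u_j+mv_j$ lies between $m^2/T$ and $C+m^2/T+mLB$. The ratio of these bounds is $O(T)$, so $n=O(m\log T)$. The same bound holds to the left of the minimizer, and at most one interval has the minimizer in its interior.

Summing over depths gives $O(m\log^2T)$ rejected intervals. Every examined interval other than $[0,B]$ is half of a rejected one, and each examination uses three probes. ∎
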